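# A Short Proof of the Stochastic Complexity Bound for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network with more hidden states than the data require is a non-identifiable model, and the usual Laplace approximation does not apply to it. Yamazaki and Watanabe showed that its average stochastic complexity is at most $\mu\log n+C$, with an explicit coefficient $\mu$. Their proof decomposes the Kullback information and finds a pole of a zeta function by a blow-up. In this paper, we obtain the same bound by discarding the surplus terms of the model density and applying Jensen's inequality once. No estimate of the discarded terms is needed. For discrete networks with positive true probabilities, Jensen's inequality can be replaced by the identity $(y+z)(y-z)=y^2-z^2$, and the bound then holds for every individual sample.

## 1 Introduction

Bayesian networks with hidden nodes are a standard tool for clustering and diagnosis. The number of hidden states is seldom known, so the learner is often larger than the true network. Many parameters then represent the true distribution, and the Fisher information matrix degenerates. Yamazaki and Watanabe [11] bounded the stochastic complexity in this situation. In their bound, each parameter of the true network costs $\frac12\log n$, each surplus hidden state costs $\log n$, and the other parameters cost nothing.

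A small example shows why. Let the learner be
$$p(x|a,b_1,b_2)=(1-a)f(x|b_1)+af(x|b_2),$$
with scalar $b_1,b_2$, and let the true density be $f(x|b^*)$. If $a\le 1/(2n)$, then $(1-a)^n\ge 1/2$. The likelihood of $n$ samples is therefore at least half the likelihood under $f(x|b_1)$, whatever $b_2$ is. If also $|b_1-b^*|\le n^{-1/2}$ and $f$ is regular, the expected loss in log likelihood is bounded. These parameters fill a box whose volume has order $n^{-3/2}$, which gives the coefficient $3/2$.

Several methods have been applied to such problems. The proof in [11] rests on the algebraic geometrical theory of S. Watanabe [9], which Yamazaki [10] also applied to the complete data of mixture models. Rusakov and Geiger [7] found exact asymptotics for binary naive Bayesian networks. K. Watanabe, Shiga and S. Watanabe [8] bounded the variational free energy of discrete networks, and this quantity majorizes the stochastic complexity. Bounding the marginal likelihood through the prior mass of a shrinking set is a classical technique; see Barron [1]. It was used for overfitted mixtures by Rousseau and Mengersen [6], and for ReLU networks by Nagayasu and Watanabe [4]. The closest precedent for our main step is due to Nobile [5, Theorem 3.1]. For Dirichlet weights, he compared the marginal likelihoods of mixtures of different sizes by isolating the allocations that leave the extra components empty.

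In this paper, we make the comparison between the two densities themselves, before any integration, and combine it with the prior mass technique. The argument for the example then proves the general theorem.

## 2 Bayesian Learning and Jensen's Inequality

This section fixes the notation and proves the one general fact that we use.

### 2.1 Bayesian Learning and Stochastic Complexity

Let $X^n=(X_1,\dots,X_n)$ be independent samples from a density $q(x)$. For a learner $p(x|w)$ with prior density $\varphi(w)$ on $W$, put
$$Z(X^n)=\int_W\prod_{m=1}^n\frac{p(X_m|w)}{q(X_m)}\,\varphi(w)\,dw .$$
The stochastic complexity and its average are
$$F(X^n)=-\log Z(X^n),\qquad F(n)=E[F(X^n)].$$
We write $\mathrm{KL}(q\|p)=\int q\log(q/p)\,dx$ for the Kullback information, with a sum in place of the integral when $x$ is discrete. The norm $\|\cdot\|$ is the maximum norm. The Lebesgue volume of a set $B$ is $|B|$, and a zero-dimensional space has volume one.

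### 2.2 A Basic Property

(Proposition 1) Let $p_0(x|u)$ be a family of densities, and let $0<|B|<\infty$. The averaged likelihood ratio
$$A(B)=\frac1{|B|}\int_B\prod_{m=1}^n\frac{p_0(X_m|u)}{q(X_m)}\,du \tag{1}$$
satisfies
$$E[-\log A(B)]\le n\sup_{u\in B}\mathrm{KL}\big(q\,\|\,p_0(\cdot|u)\big).$$

This is standard [1]. Jensen's inequality gives
$$-\log A(B)\le\frac1{|B|}\int_B\sum_{m=1}^n\log\frac{q(X_m)}{p_0(X_m|u)}\,du,$$
and we take expectations. Fubini's theorem applies because the negative part of $\log(q/p_0)$ is at most $p_0/q$, whose expectation is at most one.

## 3 Main Results

We now describe the model and state the bounds.

### 3.1 Bayesian networks

The learner has $K$ independent hidden nodes, and the $k$th node has $T_k$ states. Writing $i=(i_1,\dots,i_K)$ with $1\le i_k\le T_k$, its density is
$$p(x|w)=\sum_i a_{1i_1}\cdots a_{Ki_K}\,f(x|b_i),\qquad a_{k1}=1-\sum_{s=2}^{T_k}a_{ks}. \tag{2}$$
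All weights $a_{ks}$ are nonnegative. Each $b_i$ ranges over a set $\Theta\subset\mathbb R^M$, $M\ge1$, which is either open or convex with nonempty interior. The coordinates of $w$ are the $a_{ks}$ with $s\ge2$ and the coordinates of all the $b_i$.

(Remark 1) The *discrete network* has $N$ observable nodes $x_j\in\{1,\dots,Y_j\}$, and
$$f(x|b_i)=\prod_{j=1}^N b_{i,jx_j},\qquad b_{i,j1}=1-\sum_{l=2}^{Y_j}b_{i,jl}.$$
In this case $\Theta$ is a product of simplices and $M=\sum_j(Y_j-1)$.

### 3.2 Main Results

**(A1)** The true distribution $q$ has the form (2) with $H\le K$ hidden nodes, of which the $k$th has $S_k\le T_k$ states. Its parameters are $a^*_{ks}$ and $b_i^*$.

For $k>H$ we set $S_k=1$ and $a^*_{k1}=1$. We may assume $a^*_{ks}>0$ for all $s\le S_k$ (Remark 2). Let $I=\{i: i_k\le S_k\text{ for all }k\}$, and split the coordinates as $w=(u,t,v)$, where

- $u$ consists of the $a_{ks}$ with $2\le s\le S_k$ and the $b_i$ with $i\in I$;
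- $t$ consists of the surplus weights, the $a_{ks}$ with $s>S_k$;
- $v$ consists of the $b_i$ with $i\notin I$.

The dimensions of $u$ and $t$ are
$$d=M\prod_{k=1}^H S_k+\sum_{k=1}^H(S_k-1),\qquad r=\sum_{k=1}^K(T_k-S_k).$$
The density $p_0(x|u)=p(x|u,0,v)$ does not depend on $v$. It is the network of the true size. We write $U$ for its parameter set and $u^*$ for the true parameter, so that $q(x)=p_0(x|u^*)$.

**(A2)** There are a point $w^*=(u^*,0,v^*)\in W$ and constants $\epsilon,\eta>0$ such that $\varphi\ge\eta$ on
$$W(\epsilon)=\{w\in W:\|w-w^*\|\le\epsilon\}.$$

In [11], every block of $v^*$ equals $b^*_{1\cdots1}$. Here any $v^*$ is allowed.

We also state explicitly the regularity that [11] uses without listing it in the theorem.

**(R)** There is a constant $L$ such that, for $u\in U$ near $u^*$,
$$D(u):=\mathrm{KL}\big(q\,\|\,p_0(\cdot|u)\big)\le L\|u-u^*\|^2 .$$

This condition does not involve the surplus states. Remark 3 verifies it in the setting of [11], and Remark 4 shows that the theorem is false if it is dropped.

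**Theorem 1** (Yamazaki and Watanabe [11]) *Under (A1), (A2) and (R), there is a constant $C$ such that, for every $n\ge1$,*
$$F(n)\le C+\mu\log n,$$
$$\mu=\frac d2+r=\frac12M\prod_{k=1}^HS_k-\frac12\sum_{k=1}^HS_k+\frac12H+\sum_{k=1}^KT_k-K .$$

For discrete networks, the expectation can be removed.

**Theorem 2** *Let a discrete network satisfy (A1) and (A2), and let $b^*_{i,jl}>0$ for all $i\in I$, $1\le j\le N$ and $1\le l\le Y_j$. There is a constant $C$ such that, for every $n\ge1$ and every sample $X^n$,*
$$F(X^n)\le C+\mu\log n .$$

(Remark 2) If some true weights vanish, relabel the states so that those of positive weight come first, and count the others as surplus. Relabeling is a volume-preserving affine change of coordinates, so (A2) persists with a smaller $\epsilon$. Condition (R) passes to the smaller network by restriction. Lowering $S_k$ by one changes $\mu$ by $\frac12-\frac M2\prod_{l\ne k}S_l\le0$, so the resulting bound implies the original one.

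(Remark 3) Each of the following implies (R).

(a) *The point $u^*$ is interior to $U$, and $D$ is $C^2$ near it.* Since $D\ge0=D(u^*)$, the gradient vanishes at $u^*$, and Taylor's theorem applies. This covers interior true parameters under the analyticity assumption of [11, Section 2.2].

(b) *For each $i\in I$, $\mathrm{KL}(f(\cdot|b_i^*)\|f(\cdot|b))=O(\|b-b_i^*\|^2)$ as $b\to b_i^*$.* This is the regularity behind Lemma 2 of [11], where the part of the true size is treated as a regular model. Put $\pi_i=\prod_k a_{ki_k}$ at $t=0$. The log-sum inequality gives
$$D(u)\le\mathrm{KL}(\pi^*\|\pi)+\sum_{i\in I}\pi_i^*\,\mathrm{KL}\big(f(\cdot|b_i^*)\,\|\,f(\cdot|b_i)\big),$$
and the first term is $O(\|u-u^*\|^2)$ as in (a).

(c) *The network is discrete and $q(x)>0$ for all $x$.* The point $u^*$ may lie on the boundary. From $\log y\le y-1$ we get $D(u)\le\sum_x(q(x)-p_0(x|u))^2/p_0(x|u)$, and $p_0$ is a polynomial in $u$.

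(Remark 4) Take one binary observable node and $K=H=T_1=S_1=1$. Let its true success probability be $b^*=0$, and let the prior be uniform on $[0,1/2]$. Then (A1) and (A2) hold with $\mu=1/2$. However, $Z(X^n)=2\int_0^{1/2}(1-b)^n\,db\le2/(n+1)$, so $F(n)\ge\log n-\log2$.

## 4 Proof of Main Theorem

Fix a small $\delta\in(0,\epsilon]$, independent of $n$, and put
$$U_n=\{u\in U:\|u-u^*\|\le\delta/\sqrt n\}.$$
Let $\alpha_k(u)=1-\sum_{s=2}^{S_k}a_{ks}$ be the value of $a_{k1}$ at $t=0$. Since $\alpha_k(u^*)>0$, we can take $\delta$ so small that $\alpha_k\ge2r\delta$ on $U_1$ for every $k$, and that $U_1$ is convex with positive volume. Contracting $U_1$ toward $u^*$ shows that $|U_n|\ge n^{-d/2}|U_1|$.

**Lemma 1** *Under (A1) and (A2), there is a constant $c>0$ such that, for all $n\ge1$ and all samples with $\prod_m q(X_m)>0$,*
$$Z(X^n)\ge c\,n^{-\mu}A(U_n),$$
*where $A$ is defined by (1).*

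(Proof of Lemma 1)

Let $V$ be the set of admissible $v$ with $\|v-v^*\|\le\epsilon$, so that $|V|>0$. Take $w=(u,t,v)$ in the box
$$B_n=U_n\times[0,\delta/n]^r\times V .$$
In the terms of (2) with $i\in I$, the only factors that depend on $t$ are the $a_{k1}$, and
$$a_{k1}\ge\alpha_k(u)-\frac{r\delta}n\ge\Big(1-\frac1{2n}\Big)\alpha_k(u).$$
In particular $a_{k1}\ge0$, so $B_n\subset W(\epsilon)$. Discarding the terms with $i\notin I$, which are nonnegative, we obtain
$$p(x|w)\ge\Big(1-\frac1{2n}\Big)^Kp_0(x|u)\qquad\text{for all }x. \tag{3}$$
Multiply (3) over the $n$ samples, use $(1-\frac1{2n})^n\ge\frac12$, and integrate over $B_n$. This gives
$$Z(X^n)\ge2^{-K}\eta\,|B_n|\,A(U_n).$$
Finally, $|B_n|\ge\delta^r|U_1||V|\,n^{-d/2-r}$. (End of Proof)

(Proof of Theorem 1)

Take $\delta$ small enough that (R) holds on $U_1$. Then $nD(u)\le L\delta^2$ on $U_n$, so Lemma 1 and Proposition 1 give
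$$F(n)\le\mu\log n-\log c+L\delta^2 .$$
(End of Proof)

Theorem 2 follows from the same lemma, with a reflection in place of Proposition 1.

(Proof of Theorem 2)

For small $\delta$, the set $U_n$ is a cube centered at $u^*$, so the reflection $\bar u=2u^*-u$ preserves it. Let $\theta(u)$ be any of the probabilities $a_{ks}$ or $b_{i,jl}$ occurring in $p_0$, including those with $s=1$ or $l=1$. It is affine in $u$ and positive at $u^*$. Hence, for a sufficiently small $\delta$ independent of $n$, every $u\in U_n$ satisfies
$$\theta(u)\theta(\bar u)=\theta(u^*)^2-\big(\theta(u)-\theta(u^*)\big)^2\ge\Big(1-\frac1{2n}\Big)\theta(u^*)^2 .$$
Expand $\prod_m p_0(X_m|u)$ into a sum of terms $g(u)$, each a product of $n(K+N)$ such probabilities. Every term satisfies
$$\frac{g(u)+g(\bar u)}2\ge\sqrt{g(u)g(\bar u)}\ge2^{-(K+N)/2}g(u^*).$$
The values $g(u^*)$ sum to $\prod_m q(X_m)$. Summing over the terms and averaging over $U_n$ therefore gives $A(U_n)\ge2^{-(K+N)/2}$. Lemma 1 completes the proof. (End of Proof)

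## 5 Discussion & Conclusion

The coefficient $\mu$, and the choice of a neighborhood in which the surplus weights are small, belong to Yamazaki and Watanabe. We have not improved the coefficient, and it need not be the exact one (see [7]).

The simplification comes from inequality (3). In [11], the surplus components are grouped with one true component, and their divergences from it are carried through the estimates. This produces a singular function, whose integral is evaluated by a blow-up and the theory of zeta functions. An upper bound on the stochastic complexity, however, requires only a lower bound on the likelihood, so these components can be deleted at the start. The decomposition of the Kullback information, the meromorphic continuation, the blow-up and the asymptotic formula for regular models are then all unnecessary. The number $\mu$ appears as the exponent in the volume of a box.

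The other approaches also use more than is needed here. The variational analysis [8] and the identities of [5] rely on Dirichlet priors and gamma functions, whereas (A2) controls the prior only near one point. The analysis in [6], which has the wider aim of describing the posterior of a mixture, imposes smoothness and integrability conditions on the components. Lemma 1 uses only that the components are nonnegative.

The reflection in Theorem 2 is the device of antithetic variates [2]. Kakade and Ng [3] similarly used a centered perturbation to cancel linear terms in bounds for individual sequences. In the present setting it shows that the marginal likelihood of a discrete network with positive true probabilities is at least a constant times $n^{-\mu}\prod_m q(X_m)$, on every data set.
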